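# A Short Proof of Deterministic Pareto-Optimal Policy Synthesis for Multi-Objective Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent with several objectives needs a policy for each optimal trade-off between them. Joshi, Lauffer and Seshia (2026) compute such policies by iterating a Bellman operator based on Chebyshev scalarization. Their main theorem says that, after $n$ iterations, the extracted deterministic policies cover the Pareto frontier and are non-dominated, up to an error of $\gamma^nR_{\max}/(1-\gamma)$ in each objective. We give a short, self-contained proof of this theorem and of the convergence theorem behind it, for the same algorithm and with the same error. The proof consists of a two-line fact about the scalarization, one induction, and a telescoping sum. The induction ranges over all policies, so no structure theory of Pareto-optimal policies is needed.

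## 1 Introduction

A controller that must be both fast and economical usually has no single best policy. Multi-objective reinforcement learning (MORL) therefore asks for the Pareto frontier, the set of value vectors that cannot be improved in one objective without a loss in another. It also asks for a way to act so that a chosen point of the frontier is obtained.

Joshi, Lauffer and Seshia (2026), abbreviated JLS below, treat both tasks for deterministic policies. Their Theorem 5.4 shows that a table of estimates indexed by preferences approaches the frontier from above. Their Theorem 6.1 shows that greedy execution of the table approximately recovers the whole frontier.

Their analysis follows Pareto-optimal policies through the Bellman recursion. It must therefore characterize these policies by preferences and show that their continuations are again Pareto-optimal. It then matches optimal finite-horizon policies with optimal estimates by a two-way induction. We show that these steps can be omitted. It suffices that *every* policy is *dominated* by an estimate. This statement passes directly through the recursion, because the continuation of a policy is a policy.

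The **main contributions** are:

1. A single induction (Lemma 5.2) that replaces the characterization and decomposition of optimal values (JLS, Theorems 4.7, 4.8 and 5.2), the separate induction for the upper bound, and the subpolicy and duality results (JLS, Lemma D.6 and Theorem D.7).
2. Complete proofs of both theorems from this lemma. Coverage and parsimony follow from one inequality, which also shows that each extracted policy is nearly optimal for its own preference.

Section 2 discusses earlier work, and Section 3 fixes the setting. Section 4 gives the properties of the scalarization that we need. Sections 5 and 6 treat the estimates and the policies. Section 7 shows that the error term is sharp, and Section 8 concludes. Detailed proofs are in Appendices A and B. They use no outside result.

## 2 Related Work

We group the earlier work by how it represents trade-offs, and then turn to execution.

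**Linear Scalarization.** Weighted sums of objectives admit Bellman updates that handle all weights at once (Barrett and Narayanan, 2008). They find only points on the boundary of the convex hull of the achievable values, so they can miss trade-offs among deterministic policies.

**Preference-Based Approaches.** The use of Chebyshev scalarization to reach the remaining points goes back to Bowman (1976). The operator, the algorithm and the two theorems studied here are due to JLS, and theirs is the only earlier proof we know. We keep, and reprove, several of their ideas:

- Lemma 4.2 is a form of their aligned dominance principle (Lemma A.1), which they also use inductively to obtain their upper bound.
- Lemma 5.2(a) is their consistency lemma (Lemma D.5). The case of Lemma 5.2(b) for policies that are Pareto-optimal over $n$ steps is part of their Theorem D.7.
- Our telescoping step corresponds to their Theorem D.9, and the use of the norm to exclude dominated vectors is from their Theorem 4.8.

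**Explicit Set-Based Approaches.** Value iteration on sets of vectors is due to White (1982). Chen et al. (2013) iterate downward-closed sets for stochastic games, and Feinstein et al. (2026) give a Bellman equation for the values of all randomized Markov policies. We borrow from this literature the practice of working with all achievable vectors and comparing sets by domination. These works do not treat the operator or the execution rule of JLS.

**Following a Value Vector.** Roijers et al. (2021) point out the difficulty of realizing a chosen vector under stochastic transitions. Carrying a promised continuation value is the self-generation idea of Abreu, Pearce and Stacchetti (1990). McMahan (2024) uses a similar device for deterministic constrained policies. For one objective with non-negative rewards, the comparison of horizons $n-1$ and $n$ in Appendix B is the classical rolling-horizon argument (Hernández-Lerma and Lasserre, 1990).

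## 3 Preliminaries and Problem Formulation

**Definition 3.1 (Multi-Objective Markov Decision Process).** An MOMDP has a state set $S$, an action set $A$, discrete transition distributions $p(\cdot\mid s,a)$, a discount $\gamma\in[0,1)$, an initial state $s_0$, and a reward $R:S\times A\to[0,R_{\max}]^d$.

Let $\Pi$ be the set of **deterministic, history-dependent policies**. Let $\Pi(s,a)$ consist of those whose first action from $s$ is $a$. For a policy started at $s$, the **value** and the **$n$-step value** are

$$
V^\pi(s)=\mathbb E\sum_{t=0}^{\infty}\gamma^tR(s_t,a_t),\qquad
V^\pi_n(s)=\mathbb E\sum_{t=0}^{n-1}\gamma^tR(s_t,a_t).
$$

**Notation.** We write $v\preceq u$, and say that $u$ *dominates* $v$, if $v_i\le u_i$ for all $i$. We write $v\prec u$ if also $v\ne u$. Put $\mathcal R=\frac{R_{\max}}{1-\gamma}(1,\dots,1)$. The symbol $\mathbb E_{s'}$ denotes the mean over $s'\sim p(\cdot\mid s,a)$ for the current state and action.

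The bounds on the rewards give

$$
0\preceq V_n^\pi\preceq V_{n+1}^\pi\preceq V^\pi\preceq V_n^\pi+\gamma^n\mathcal R. \tag{1}
$$

From $s$, a policy $\pi\in\Pi(s,a)$ plays $a$ and then follows a continuation $\pi_{s'}\in\Pi$ from the successor $s'$. Since policies may depend on history, every family $(\pi_{s'})_{s'\in S}$ occurs in this way. Conditioning on $s'$ gives

$$
V_{n+1}^\pi(s)=R(s,a)+\gamma\,\mathbb E_{s'}V_n^{\pi_{s'}}(s'). \tag{2}
$$

> **Problem Statement.** Given an MOMDP and a margin $e\in\mathbb R^d_{\ge0}$, find a set $\mathcal C\subseteq\Pi$ with two properties.
>
> - **Approximate Coverage:** for each $\pi\in\Pi$, some $\pi'\in\mathcal C$ satisfies $V^\pi(s_0)\preceq V^{\pi'}(s_0)+e$.
> - **Approximate Parsimony:** no $\pi\in\Pi$ and $\pi'\in\mathcal C$ satisfy $V^\pi(s_0)\succ V^{\pi'}(s_0)+e$.

## 4 Chebyshev Scalarization and Alignment

**Definition 4.1 (Preferences and Scalarization).** The preferences are the elements of $\mathcal W=\{w\in\mathbb R^d_{\ge0}:\|w\|_2=1\}$. For $w\in\mathcal W$ and $u\in\mathbb R^d_{\ge0}$, put

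$$
O_w(u)=\min_{i:\,w_i>0}\frac{u_i}{w_i},\qquad K_w(u)=\bigl(O_w(u),\|u\|_2\bigr).
$$

The pairs $K_w(u)$ are ordered lexicographically. A preference $w$ is *aligned* with $v\in\mathbb R^d_{\ge0}$ if $v=\|v\|_2\,w$.

Every $v\succeq0$ has an aligned preference, and it is unique unless $v=0$. If $0\preceq u\prec u'$, then $O_w(u)\le O_w(u')$ and $\|u\|_2<\|u'\|_2$. Hence

$$
0\preceq u\prec u'\quad\Longrightarrow\quad K_w(u)<K_w(u'). \tag{3}
$$

**Lemma 4.2 (Alignment).** *Let $w$ be aligned with $v$, and let $u\succeq0$. Then $u\succeq v$ if and only if $O_w(u)\ge\|v\|_2$. In particular, if some member of a set $U\subseteq\mathbb R^d_{\ge0}$ dominates $v$, then so does every maximizer of $O_w$ on $U$.*

*Proof.* The inequality $O_w(u)\ge\|v\|_2$ says that $u_i\ge\|v\|_2w_i=v_i$ whenever $w_i>0$. In the other coordinates, $v_i=0\le u_i$. ∎

## 5 Bellman Update and Convergence

**Main Idea:** Up to a constant shift, the $n$-th table is a list of $n$-step policy values. The update may drop values from this list, but each dropped value is dominated by one that is kept.

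A *selector* is a map $\phi:S\to A\times\mathcal W$. It assigns an action and a preference to each possible successor.

**Definition 5.1 (Preference Bellman Iterates; JLS).** Let $Q_0(s,a,w)=\mathcal R$, and define $Q_{n+1}=\mathcal TQ_n$ by

$$
Q_{n+1}(s,a,w)=R(s,a)+\gamma\,\mathbb E_{s'}Q_n(s',\hat\phi(s')),\qquad
\hat\phi\in\arg\max_\phi O_w\bigl(\mathbb E_{s'}Q_n(s',\phi(s'))\bigr).
$$

Ties are broken arbitrarily. As in JLS, the maxima here and in Algorithm 1 must be attained for the procedure to be defined. This is automatic for finite $S$ and $A$, since each $Q_n$ then takes finitely many values. We make no other use of finiteness.

Put $L_n=Q_n-\gamma^n\mathcal R$. Then $L_0=0$ and, with the same selector $\hat\phi$,

$$
L_{n+1}(s,a,w)=R(s,a)+\gamma\,\mathbb E_{s'}L_n(s',\hat\phi(s')). \tag{4}
$$

**Lemma 5.2 (Finite-Horizon Domination).** *For all $n\ge0$, $s\in S$ and $a\in A$:*

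*(a) for each $w\in\mathcal W$, some $\pi\in\Pi(s,a)$ satisfies $L_n(s,a,w)=V_n^\pi(s)$;*

*(b) for each $\pi\in\Pi(s,a)$, some $w\in\mathcal W$ satisfies $V_n^\pi(s)\preceq L_n(s,a,w)$.*

*Proof Sketch.* Compare (2) with (4) and induct on $n$, using Lemma 4.2 for (b). See Appendix A for the full proof.

**Theorem 5.3 (Envelope and Convergence; JLS, Theorem 5.4).** *For all $n\ge0$, $s\in S$ and $a\in A$:*

1. ***Upper Bound:*** *for each $\pi\in\Pi(s,a)$, some $w'\in\mathcal W$ satisfies $V^\pi(s)\preceq Q_n(s,a,w')$.*
2. ***Pareto Envelope:*** *no $w\in\mathcal W$ and $\pi\in\Pi(s,a)$ satisfy $Q_n(s,a,w)_i<V^\pi(s)_i$ for all $i$.*
3. ***Asymptotic Convergence:*** *for each $w\in\mathcal W$, some $\pi\in\Pi(s,a)$ satisfies $0\preceq Q_n(s,a,w)-V^\pi(s)\preceq\gamma^n\mathcal R$.*

*Proof Sketch.* Parts 1 and 3 combine Lemma 5.2 with (1). By part 1, a failure of part 2 would give a better selector than the one chosen. See Appendix A for the full proof.

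**Discussion of Theorem 5.3.** JLS state parts 1 and 2 for their optimal values $Q^*(s,a,w)$. Each of these is by definition $V^\pi(s)$ for a particular $\pi\in\Pi(s,a)$, so their statements are included.

The lemma also shows that the tables decrease. Since $V_{n+1}^\pi+\gamma^{n+1}\mathcal R\preceq V_n^\pi+\gamma^n\mathcal R$, part (a) at $n+1$ and part (b) at $n$ place each $Q_{n+1}(s,a,w)$ below some $Q_n(s,a,w')$.

## 6 Obtaining Pareto-optimal Policies

Algorithm 1 is the execution rule of JLS (their Algorithm 1, specified in their Algorithm 2) in our notation. It consults the same table at every time step.

> **Algorithm 1: Execution of the policy $\pi_w$**
>
> **Input:** the table $Q_n$ with $n\ge1$, and a preference $w$.
>
> **Initialization:** choose $(a_0,w_0)\in A\times\mathcal W$ to maximize $K_w\bigl(Q_n(s_0,a_0,w_0)\bigr)$. That is, maximize $O_w$ and break ties by the norm.
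>
> For $t=0,1,2,\dots$:
>
> 1. **Alignment:** let $\hat w_t$ be aligned with $v_t=L_n(s_t,a_t,w_t)-R(s_t,a_t)$.
> 2. **Optimization:** choose a selector $\phi_t$ to maximize $O_{\hat w_t}\bigl(\mathbb E_{s'\sim p(\cdot\mid s_t,a_t)}L_n(s',\phi_t(s'))\bigr)$.
> 3. **Execution:** play $a_t$ and observe $s_{t+1}$.
> 4. **Update:** set $(a_{t+1},w_{t+1})=\phi_t(s_{t+1})$.

Remaining ties are settled by any fixed rule applied to the maximization at hand. In particular, $\phi_t$ does not depend on the realized successor $s_{t+1}$. The proof shows that $v_t\succeq0$. If $v_t=0$, a case that JLS leave undefined, any $\hat w_t$ may be used.

**Theorem 6.1 (Approximate Pareto Coverage; JLS, Theorem 6.1).** *The policies $\pi_w$ extracted from $Q_n$ satisfy:*

1. ***Approximate Coverage:*** *for each $\pi\in\Pi$, some $w\in\mathcal W$ satisfies*
$$V^\pi(s_0)\preceq V^{\pi_w}(s_0)+\gamma^n\mathcal R.$$
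2. ***Approximate Parsimony:*** *for all $w\in\mathcal W$ and $\pi\in\Pi$,*
$$V^\pi(s_0)\nsucc V^{\pi_w}(s_0)+\gamma^n\mathcal R.$$

For $n=0$, both conclusions hold for any policies $\pi_w$, since all values lie between $0$ and $\mathcal R$.

*Proof Sketch.* The vector $v_t$ promises the rewards of $n-1$ further steps, while the table offers those of $n$ steps. The promise can therefore be met, and by Lemma 4.2 the algorithm meets it. Summing over time shows that $\pi_w$ earns at least $L_n(s_0,a_0,w_0)$. With the upper bound and the initialization, this gives

$$
K_w\bigl(V^\pi(s_0)\bigr)\le K_w\bigl(V^{\pi_w}(s_0)+\gamma^n\mathcal R\bigr)
\qquad\text{for all } \pi\in\Pi,\ w\in\mathcal W, \tag{5}
$$

which contains both claims. See Appendix B for the full proof.

**Discussion of Theorem 6.1.** The argument avoids two steps of JLS that need qualification. Their proof of Theorem D.9 compares the old and new continuation values at each successor, but alignment gives this comparison only in expectation. Their proof of parsimony uses that no policy strictly dominates an estimate, but the envelope property excludes only an improvement in every coordinate at once. We use the comparison in expectation, and we obtain parsimony from the norm in the initialization.

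## 7 A Sharpness Example

**Example 7.1.** Let $d=2$, $R_{\max}=1$, $0<\gamma<1$, $n\ge1$ and $\delta\in\{0,1\}$. At $s_0$, actions $b$ and $g$ enter two deterministic paths on which later actions have no effect. The path of $b$ always pays $0$. The path of $g$ pays $(0,\delta)$ at time $0$, nothing at times $1,\dots,n-1$, and $(1,1)$ from time $n$ on.

| First action | Estimate $Q_n$ | Value |
|---|---|---|
| $b$ | $\gamma^n\mathcal R$ | $0$ |
| $g$ | $(0,\delta)+\gamma^n\mathcal R$ | $(0,\delta)+\gamma^n\mathcal R$ |

If $\delta=0$, the estimates coincide, and the algorithm may choose $b$ for every $w$. Hence the margin $\gamma^n\mathcal R$ cannot be reduced in either part of Theorem 6.1.

If $\delta=1$ and $w=(1,0)$, the estimates have the same score $O_w$. Without the norm in the initialization, the algorithm could choose $b$ and violate parsimony.

## 8 Conclusion

The convergence, coverage and parsimony guarantees of JLS all follow from one fact: the shifted table consists of $n$-step values and dominates every $n$-step value. The proof never selects a Pareto-optimal policy, and it needs no compactness of the set of achievable values. It does use exact maximization over all preferences. The effect of discretizing the preferences is not addressed here.

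## Appendix A: Convergence Proof

**Proof of Lemma 5.2.** For $n=0$, all the vectors are zero. Assume both parts for $n$ at all states and actions, and fix $(s,a)$.

**(a)** Let $\hat\phi$ be the selector that defines $Q_{n+1}(s,a,w)$. For each $s'$, the hypothesis gives a policy $\pi_{s'}$ with $L_n(s',\hat\phi(s'))=V_n^{\pi_{s'}}(s')$. Let $\pi$ play $a$ and then follow these continuations. By (2) and (4), $L_{n+1}(s,a,w)=V_{n+1}^\pi(s)$.

**(b)** Let $\pi\in\Pi(s,a)$ have continuations $\pi_{s'}$, and let $w$ be aligned with

$$
v=\mathbb E_{s'}V_n^{\pi_{s'}}(s')+\gamma^n\mathcal R.
$$

The hypothesis, applied at each $s'$ with the first action of $\pi_{s'}$, gives a selector $\phi$ with $\mathbb E_{s'}Q_n(s',\phi(s'))\succeq v$. By Lemma 4.2, the same holds for the selector $\hat\phi$ that defines $Q_{n+1}(s,a,w)$. Subtracting $\gamma^n\mathcal R$ gives

$$
\mathbb E_{s'}L_n(s',\hat\phi(s'))\succeq\mathbb E_{s'}V_n^{\pi_{s'}}(s').
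$$

By (2) and (4), $L_{n+1}(s,a,w)\succeq V_{n+1}^\pi(s)$. ∎

**Proof of Theorem 5.3.**

**1. Upper Bound.** By (1) and Lemma 5.2(b), $V^\pi(s)\preceq V_n^\pi(s)+\gamma^n\mathcal R\preceq Q_n(s,a,w')$ for some $w'$.

**2. Pareto Envelope.** If the claim fails for $w$, then by part 1 some $Q_n(s,a,w')$ exceeds $Q_n(s,a,w)$ in every coordinate. This forces $n\ge1$ and $\gamma>0$. As in Definition 5.1, write

$$
Q_n(s,a,w)=R(s,a)+\gamma u,\qquad Q_n(s,a,w')=R(s,a)+\gamma u'.
$$

Then $u'_i>u_i$ for all $i$, so $O_w(u')>O_w(u)$. But $u$ maximizes $O_w$ over a set that contains $u'$, a contradiction.

**3. Asymptotic Convergence.** Take $\pi$ from Lemma 5.2(a). Then

$$
Q_n(s,a,w)-V^\pi(s)=\gamma^n\mathcal R-\bigl(V^\pi(s)-V_n^\pi(s)\bigr),
$$

which lies between $0$ and $\gamma^n\mathcal R$ by (1). ∎

## Appendix B: Approximate Pareto Coverage

**Proof of Theorem 6.1.** Fix $n\ge1$ and $w\in\mathcal W$. Write $x_t=(s_t,a_t,w_t)$ for the run of $\pi_w$. By Lemma 5.2(a), $0\preceq L_n\preceq\mathcal R$.

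**1. One Step.** Fix the run up to $x_t$, and let $s'\sim p(\cdot\mid s_t,a_t)$. By Lemma 5.2(a) and (2), there are policies $\sigma_{s'}$ with $v_t=\gamma\,\mathbb E_{s'}V_{n-1}^{\sigma_{s'}}(s')$. In particular, $v_t\succeq0$. By (1) and Lemma 5.2(b), some selector $\phi$ satisfies

$$
v_t\preceq\gamma\,\mathbb E_{s'}V_n^{\sigma_{s'}}(s')\preceq\gamma\,\mathbb E_{s'}L_n(s',\phi(s')).
$$

Since $O_{\hat w_t}(\gamma u)=\gamma O_{\hat w_t}(u)$, the selector $\phi_t$ maximizes $O_{\hat w_t}$ of the right-hand side. Lemma 4.2 therefore lets us replace $\phi$ by $\phi_t$ in the bound on $v_t$. This gives

$$
L_n(x_t)\preceq R(s_t,a_t)+\gamma\,\mathbb E\bigl[L_n(x_{t+1})\mid x_0,\dots,x_t\bigr].
$$

**2. Telescoping.** Multiply by $\gamma^t$, take expectations, and sum over $t<m$. The result is

$$
L_n(x_0)\preceq V_m^{\pi_w}(s_0)+\gamma^m\,\mathbb E L_n(x_m).
$$

The last term vanishes as $m\to\infty$. Adding $\gamma^n\mathcal R$ gives

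$$
Q_n(x_0)\preceq z_w:=V^{\pi_w}(s_0)+\gamma^n\mathcal R.
$$

**3. Coverage and Parsimony.** Let $\pi\in\Pi$. By part 1 of Theorem 5.3, some estimate $q=Q_n(s_0,a,w')$ dominates $V^\pi(s_0)$. Hence

$$
K_w\bigl(V^\pi(s_0)\bigr)\le K_w(q)\le K_w\bigl(Q_n(x_0)\bigr)\le K_w(z_w).
$$

The outer inequalities follow from (3), and the middle one from the initialization. This proves (5) for all $\pi$ and $w$.

For coverage, take $w$ aligned with $V^\pi(s_0)$. Then (5) gives $O_w(z_w)\ge O_w(V^\pi(s_0))=\|V^\pi(s_0)\|_2$, so $z_w\succeq V^\pi(s_0)$ by Lemma 4.2.

For parsimony, let $w$ be arbitrary. If $z_w\prec V^\pi(s_0)$, then (3) gives $K_w(z_w)<K_w(V^\pi(s_0))$, which contradicts (5). ∎
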